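\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}

\title{Closed-Form Weights and Gains for Leaderless Affine Formations from Convex Liftings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaderless affine formation control with an indefinite Laplacian requires a stabilizing gain for each agent, and these gains are normally found by a centralized search. We obtain both the weights and the gains in closed form. The design applies in every dimension $d\geq2$ to every shape, generic or not, that has an agent in the interior of its convex hull and whose agents on the boundary of the hull are vertices. The sensing graph is part of the design: it is the edge graph of a convex lifting of the shape, which in the plane is a triangulation. We determine the inertia of the Laplacian from Minkowski's inequality for mixed volumes. We then prove that the nominal gains, with those of the hull agents multiplied by $\theta>0$, stabilize the formation if and only if $\theta<1$. A single Lyapunov function covers a range of time-varying gains and, for a large enough common gain, time-varying maneuvers. For $n$ agents evenly spread over a uniformly convex planar region, bounded weights give a convergence rate of order $1/n$ with bounded overshoot. No constant weights on the same links achieve a better order under these bounds.
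\end{abstract}

\begin{IEEEkeywords}
Affine formation control, Multi-agent systems, Diagonal stabilization, Stress matrix, Mixed volumes.
\end{IEEEkeywords}

\section{Introduction}

A large team of robots is easiest to deploy when each robot looks only at its immediate neighbors and can derive its controller from what surrounds it. Affine formation control \cite{lin,zhao} comes close to this goal. Each agent moves along a weighted sum of relative positions, and the team converges to an affine image of a reference shape. By modifying the weights, one can also make the team translate, rotate, scale and shear without leaders \cite{conf}. Bautista, Morella, Wang and Garcia de Marina \cite{source} recently gave the explicit solutions of these collective motions in the plane.

The controller runs locally, but its design does not. It starts from a symmetric Laplacian $L$ whose kernel consists of the affine images of the shape, and there are two ways to proceed. The first asks for $L$ to be positive semidefinite, which for a generic framework amounts to universal rigidity \cite{lin}. Such weights can be constructed on special graphs \cite{alfakih,kelly}, and they are otherwise computed, and tuned for speed, by semidefinite programming \cite{zhao,li1}. Recent work splits large teams into clusters to keep this computation tractable \cite{li2}. The second way accepts an indefinite $L$ and looks for a diagonal matrix $K$ such that $\dot p=-KLp$ is stable. For generic globally rigid frameworks such a $K$ exists \cite{lin,source}. However, the classical construction \cite{fisher,ballantine} introduces the gains one at a time, each sufficiently smaller than the previous ones, and it gives neither a formula nor a convergence rate. The difficulty of finding $K$ is pointed out in \cite{source}.

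In this paper we show that convex geometry supplies an indefinite $L$ together with its $K$. We assume that $d\geq2$, that some agent lies in the interior of the convex hull of the shape, and that the agents on the boundary of the hull are vertices, which we call the \emph{rim}. We raise the interior agents to form a convex dome over the shape, and use the edges of the dome as sensing links. The contributions are three. (1) The volumes of the cells dual to the dome define a Laplacian with the desired kernel, and we determine its inertia (Theorem~\ref{thm:inertia}). (2) If $\phi$ is the vector of heights, then the gains $1/(L\phi)_i$ for the interior agents and $\theta/(L\phi)_i$ for the rim stabilize the formation for $0<\theta<1$ and for no $\theta\geq1$ (Theorem~\ref{thm:gain}). Every agent evaluates its weights and gain from the reference positions and heights of itself and its neighbors, and $\theta=1/2$ serves for all sizes, shapes and dimensions. (3) For $n$ agents evenly spread over a uniformly convex planar region, the links are short and the convergence rate per unit of gain has order $1/n$. This is optimal among constant weights on the same links with bounded overshoot (Theorem~\ref{thm:rate}).

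Several ingredients are classical. Planar stresses correspond to polyhedral liftings by the theorem of Maxwell and Cremona \cite{crapo}. Positive interior weights appear in \cite{tutte,khan}, where the boundary is anchored; here the rim is free. Lov\'asz \cite{lovasz} and Izmestiev \cite{izm} associate with a polytope a matrix with exactly one negative eigenvalue, and we apply the result of \cite{izm} once at each interior agent. For $d=2$, the semidefiniteness in Theorem~\ref{thm:inertia} can also be derived from Connelly's theorem on convex polygons \cite{connelly}. Our proof, valid in any dimension, sums local quadratic forms in the manner of the Hodge--Riemann relations for polytopes and fans \cite{mcmullen,karu}. Reversing the sign of a block of equations is a standard device for saddle point systems \cite{benzi}. To our knowledge, the resulting gains, their exact stability threshold and the rate are new.

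As in \cite{source}, the agents are single integrators. We stress that the graph is chosen by the design. We do not solve the gain problem for an arbitrary prescribed globally rigid graph.

Section~\ref{sec:pre} fixes the notation and states the geometric result that we use. Section~\ref{sec:dome} constructs the Laplacian. Section~\ref{sec:gain} treats the gains, the maneuvers and the rate. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:con} concludes. The rate estimate is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and graph theory}

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\mathbf 1$ for the vector of ones, and $\|x\|_W^2=x^\top Wx$ for $W\succ0$. The $k$-dimensional volume is $\vol_k$, and $\vol_0$ of a point is one.

Let $\cG$ be an undirected graph on $\{1,\dots,n\}$, and let $\cN_i$ be the set of neighbors of $i$. Real weights $w_{ij}=w_{ji}$ on its edges, or \emph{links}, define the Laplacian $L$ by $(Lx)_i=\sum_{j\in\cN_i}w_{ij}(x_i-x_j)$.

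\subsection{Affine formations}

The \emph{reference shape} consists of distinct points $p_1^*,\dots,p_n^*\in\R^d$. The agents have positions $p_i\in\R^d$ and follow
\begin{equation}\label{eq:agent}
\dot p_i=-k_i\sum_{j\in\cN_i}w_{ij}(p_i-p_j).
\end{equation}
The spatial coordinates are decoupled. With $K=\diag\{k_i\}$, the vector $x\in\R^n$ that stacks any one of them obeys
\begin{equation}\label{eq:loop}
\dot x=-KLx.
\end{equation}
The team is an affine image of the reference shape exactly when all these vectors belong to
\[
\cS:=\{x:\ x_i=a^\top p_i^*+b\ \ \forall i,\ \ a\in\R^d,\ b\in\R\}.
\]
We say that $K$ \emph{stabilizes} the formation if every solution of \eqref{eq:loop} converges exponentially to a point of $\cS$. The nonzero vectors of $\cS^\perp$ are the affine dependencies of the shape. Up to scaling, finitely many of them have minimal support, and we call these \emph{minimal}.

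\subsection{The volume of a polytope}

The following result is the infinitesimal form of Minkowski's second inequality, together with its equality case.

\begin{lemma}[\cite{izm}]\label{lem:mink}
Let $d\geq2$, let $\nu_1,\dots,\nu_q\in\R^d$ be distinct unit vectors, and let $P(\tau)=\{y:\nu_j^\top y\leq\tau_j\ \forall j\}$. Suppose that $P(\tau^0)$ is a $d$-dimensional polytope in which every inequality defines a facet $F_j$. Then $A(\tau)=\vol_dP(\tau)$ is $C^2$ near $\tau^0$, and $\partial_jA=\vol_{d-1}F_j$. For $j\neq k$,
\[
\partial_j\partial_kA=\frac{\vol_{d-2}(F_j\cap F_k)}{\sin\angle(\nu_j,\nu_k)}
\]
if $F_j\cap F_k$ has dimension $d-2$, and $\partial_j\partial_kA=0$ otherwise. The Hessian $Q=\nabla^2A(\tau^0)$ has exactly one positive eigenvalue, and its kernel is the space of translations $\{(\nu_j^\top y)_j:y\in\R^d\}$.
\end{lemma}

Since $Q$ has only one positive eigenvalue,
\begin{equation}\label{eq:hodge}
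\bar\tau^\top Q\bar\tau>0,\quad\bar\tau^\top Q\tau=0\quad\Longrightarrow\quad\tau^\top Q\tau\leq0,
\end{equation}
with equality only if $\tau\in\Ker Q$. By homogeneity, $Q\tau^0=(d-1)\nabla A(\tau^0)$ and $(\tau^0)^\top Q\tau^0=d(d-1)A(\tau^0)>0$. Hence \eqref{eq:hodge} applies to every $\tau$ with $\nabla A(\tau^0)^\top\tau=0$.

\section{Affine formation control over a convex lifting}\label{sec:dome}

\subsection{Framework and dome}

Let $\Omega$ be the convex hull of the reference shape. The following assumption holds throughout.

\begin{assum}\label{as}
We have $d\geq2$. Each $p_i^*$ is either a vertex of $\Omega$ or an interior point of $\Omega$ in $\R^d$, and at least one is an interior point.
\end{assum}

The agents of the first kind form the \emph{rim} $\cR$, and those of the second kind form the \emph{interior} $\cI$. Given heights $u\in\R^n$, the \emph{cell} of agent $i$ is
\[
\Pi_i(u):=\{y\in\R^d:\ y^\top(p_i^*-p_j^*)\leq u_i-u_j\ \ \forall j\}.
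\]
It is the set of slopes of the hyperplanes through $(p_i^*,u_i)$ that have no lifted point $(p_j^*,u_j)$ above them. It is bounded for $i\in\cI$.

\begin{defn}[Dome]
A vector $\phi\in\R^n$ that is zero on $\cR$ and positive on $\cI$ is a \emph{dome} if
\begin{enumerate}
\item[D1)] $\Pi_v(\phi)$ has nonempty interior for every $v\in\cI$;
\item[D2)] $z^\top\phi\neq0$ for every minimal affine dependency $z$ whose support meets $\cI$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:exist}
Every shape that satisfies Assumption~\ref{as} has a dome.
\end{lemma}
\begin{proof}
Write $\Omega=\{\xi:a_1(\xi)\geq0,\dots,a_q(\xi)\geq0\}$ with one affine function $a_k$ per facet, and let $f=(a_1\cdots a_q)^{1/q}$. For $v\in\cI$ and $\xi\in\Omega$, the inequality of the means gives
\[
f(\xi)\leq\frac{f(p_v^*)}{q}\sum_{k=1}^q\frac{a_k(\xi)}{a_k(p_v^*)}.
\]
Equality requires all the ratios to coincide, and this forces $\xi=p_v^*$ because $\Omega$ contains no ray. Thus, for $\phi_i=f(p_i^*)$, the slope of the right-hand side is an interior point of $\Pi_v(\phi)$, and D1) holds. Condition D1) is open, while D2) excludes finitely many hyperplanes in the space of interior heights. Almost every small perturbation of these heights is therefore a dome.
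\end{proof}

Fix a dome $\phi$ and write $\Pi_i=\Pi_i(\phi)$. The points $(p_i^*,\phi_i)$ are the vertices of a $(d+1)$-dimensional polytope $\hat\Omega$, which has $\Omega\times\{0\}$ as a facet. \emph{We take the edge graph of $\hat\Omega$ as the sensing graph $\cG$.} For $v\in\cI$, the cell $\Pi_v$ is a section of the normal cone of $\hat\Omega$ at $v$, up to a reflection. Its faces of codimension $k$ correspond to the $k$-dimensional faces of $\hat\Omega$ that contain $v$.

\begin{lemma}\label{lem:faces}
a) If a proper face of $\hat\Omega$ contains $v\in\cI$, then it is a pyramid with apex $v$. In particular, its other vertices belong to $\cN_v$.

b) The subgraph induced by $\cI$ is connected, and every rim agent has a neighbor in $\cI$.
\end{lemma}
\begin{proof}
a) A supporting hyperplane through $(p_v^*,\phi_v)$ is not vertical, so $\phi$ agrees with an affine function on the vertices of the face. If $p_v^*$ were in the affine hull of the other vertices, some minimal dependency $z$ supported on the face would have $z_v\neq0$. It would satisfy $z^\top\phi=0$, contrary to D2).

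b) From every vertex of $\hat\Omega$, an edge path of increasing height leads to the face of maximal height, whose graph is connected. Moreover, the edges at a rim vertex span $\R^{d+1}$, so one of them leaves $\Omega\times\{0\}$.
\end{proof}

The upper boundary of $\hat\Omega$ has positive height over the interior of $\Omega$. For $d=2$, it follows that $\cG$ is a triangulation of $\Omega$ in which every link, except the sides of $\Omega$, has an endpoint in $\cI$. No two links cross.

\subsection{Design of the weights}

For $v\in\cI$ let $A_v(u):=\vol_d\Pi_v(u)$. By Lemma~\ref{lem:faces}a, the inequalities indexed by $\cN_v$ define the facets of $\Pi_v$, and those indexed by the other agents $j\ne v$ are strict on $\Pi_v$. The same holds for $u$ near $\phi$. Hence Lemma~\ref{lem:mink} applies to $A_v$, with
\begin{equation}\label{eq:supp}
\nu_j=\frac{p_v^*-p_j^*}{|p_v^*-p_j^*|},\qquad\tau_j=\frac{u_v-u_j}{|p_v^*-p_j^*|},\qquad j\in\cN_v.
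\end{equation}
We define
\begin{equation}\label{eq:L}
L:=\frac1{d-1}\sum_{v\in\cI}\phi_v\,\nabla^2A_v(\phi),\qquad m:=L\phi.
\end{equation}

\begin{prop}\label{prop:w}
The matrix $L$ is a symmetric Laplacian of $\cG$ with $L\cS=0$. A link with an endpoint $v\in\cI$ has the weight
\begin{equation}\label{eq:wint}
w_{vj}=\frac{\vol_{d-1}(\Pi_v\cap\Pi_j)}{|p_v^*-p_j^*|}>0,
\end{equation}
and $(Lx)_v=\nabla A_v(\phi)^\top x$ for all $x$. A link between $r,s\in\cR$ has the weight
\begin{equation}\label{eq:wrim}
w_{rs}=-\frac1{d-1}\sum_v\phi_v\,\frac{\vol_{d-2}(\Pi_v\cap\Pi_r\cap\Pi_s)}{2\operatorname{area}(p_v^*,p_r^*,p_s^*)},
\end{equation}
where the sum is over the $v\in\cI$ such that $vrs$ is a triangular face of $\hat\Omega$. Finally, for $v\in\cI$ and $r\in\cR$,
\begin{equation}\label{eq:m}
m_v=d\,\vol_d\Pi_v>0,\qquad m_r=-\!\!\sum_{v\in\cN_r\cap\cI}\!\!w_{rv}\phi_v<0.
\end{equation}
\end{prop}
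\begin{proof}
Adding an element of $\cS$ to $u$ translates every cell, so each Hessian in \eqref{eq:L} vanishes on $\cS$. By Lemma~\ref{lem:mink}, an off-diagonal entry $(j,k)$ of $\nabla^2A_v(\phi)$ can be nonzero only if $jk$ is a link at $v$, or if $v,j,k$ lie in a two-dimensional face of $\hat\Omega$. By Lemma~\ref{lem:faces}a such a face is a triangle, so $jk$ is a link in both cases. Thus $L$ is a symmetric Laplacian of $\cG$, and \eqref{eq:wrim} follows from Lemma~\ref{lem:mink} and \eqref{eq:supp}.

For $u$ near $\phi$ and $j\in\cN_v$, the facet of $\Pi_v(u)$ indexed by $j$ is $\Pi_v(u)\cap\Pi_j(u)$. Therefore
\[
\partial_jA_v(u)=-\frac{\vol_{d-1}(\Pi_v(u)\cap\Pi_j(u))}{|p_v^*-p_j^*|}.
\]
In particular, $\partial_iA_v=\partial_vA_i$ near $\phi$ for all $i,v\in\cI$. Since $\phi$ vanishes on the rim, for $i\in\cI$ and any $j$ we obtain
\begin{align*}
(d-1)L_{ij}&=\sum_{v\in\cI}\phi_v\,\partial_j\partial_iA_v(\phi)=\sum_{v=1}^n\phi_v\,\partial_v\partial_jA_i(\phi)\\
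&=(d-1)\,\partial_jA_i(\phi).
\end{align*}
The last step is Euler's identity for $\partial_jA_i$, which is homogeneous of degree $d-1$. This proves \eqref{eq:wint} and the formula for $(Lx)_v$. Euler's identity for $A_v$ gives $m_v$. The formula for $m_r$ is immediate, and its sign follows from Lemma~\ref{lem:faces}b.
\end{proof}

All the volumes that agent $i$ needs in \eqref{eq:wint}--\eqref{eq:m} are volumes of faces of its own cell, and this cell is determined by its neighbors.

\subsection{Kernel and inertia of the Laplacian}

We partition $L$ according to $\cI$ and $\cR$. By \eqref{eq:wint} and Lemma~\ref{lem:faces}b, $L_{\cI\cI}$ is a grounded Laplacian with positive weights. It is thus positive definite, and its inverse has nonnegative entries. Let
\[
H:=-L_{\cI\cI}^{-1}L_{\cI\cR},\qquad Y:=L_{\cR\cI}L_{\cI\cI}^{-1}L_{\cI\cR}-L_{\cR\cR}.
\]
The matrix $H$ is nonnegative and $H\mathbf1=\mathbf1$. In terms of the \emph{interior error} $e:=x_\cI-Hx_\cR$,
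\begin{gather}
(Lx)_\cI=L_{\cI\cI}e,\qquad(Lx)_\cR=-H^\top L_{\cI\cI}e-Yx_\cR,\label{eq:split}\\
x^\top Lx=e^\top L_{\cI\cI}e-x_\cR^\top Yx_\cR.\label{eq:form}
\end{gather}

\begin{theorem}\label{thm:inertia}
Under Assumption~\ref{as}, for every dome the matrix $Y$ is positive semidefinite with kernel $\{x_\cR:x\in\cS\}$. Consequently, $\Ker L=\cS$, and $L$ has $|\cI|$ positive and $|\cR|-d-1$ negative eigenvalues.
\end{theorem}
\begin{proof}
Given $x_\cR$, set $x_\cI=Hx_\cR$, so that $e=0$. By \eqref{eq:L} and \eqref{eq:form},
\begin{equation}\label{eq:sum}
x_\cR^\top Yx_\cR=-\frac1{d-1}\sum_{v\in\cI}\phi_v\,x^\top\nabla^2A_v(\phi)\,x.
\end{equation}
By Proposition~\ref{prop:w} and \eqref{eq:split}, $\nabla A_v(\phi)^\top x=(Lx)_v=0$ for every $v\in\cI$. In other words, the perturbation $x$ of the heights preserves the volumes of all the cells to first order. Hence \eqref{eq:hodge} gives $x^\top\nabla^2A_v(\phi)x\leq0$ for every $v\in\cI$, and $Y\succeq0$.

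If \eqref{eq:sum} vanishes, the equality case of \eqref{eq:hodge} shows that $x$ agrees with an affine function on each set $\{v\}\cup\cN_v$, $v\in\cI$. Two adjacent interior agents lie in a common facet of $\hat\Omega$. The vertices of this facet belong to both sets by Lemma~\ref{lem:faces}a, and their reference positions affinely span $\R^d$. The two affine functions therefore coincide, and Lemma~\ref{lem:faces}b yields $x\in\cS$. Conversely, $x\in\cS$ implies $Lx=0$, hence $e=0$ and $Yx_\cR=0$. The statements about $L$ follow from \eqref{eq:form} and Sylvester's law of inertia.
\end{proof}

\section{Gain design and affine maneuvering}\label{sec:gain}

\subsection{Stabilization of the static shape}

Theorem~\ref{thm:inertia} shows that $K=I$ fails unless $\Omega$ is a simplex. It also provides a Lyapunov candidate, obtained by reversing one sign in \eqref{eq:form}:
\[
V(x):=e^\top L_{\cI\cI}e+x_\cR^\top Yx_\cR=y^\top\Lambda y,
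\]
where $y:=(e,x_\cR)$ and $\Lambda:=\diag\{L_{\cI\cI},Y\}$. The function $\sqrt V$ is a norm on $\R^n/\cS$. We set
\[
D_0:=\diag\{m_v\}_{v\in\cI},\qquad N_0:=\diag\{|m_r|\}_{r\in\cR},
\]
and $W:=\diag\{D_0,N_0\}$. Let $\lambda>0$ be the smallest nonzero eigenvalue of $W^{-1}\Lambda$. The following inequality is the reason for the choice $m=L\phi$.

\begin{lemma}\label{lem:mass}
$H^\top D_0H\preceq N_0$.
\end{lemma}
\begin{proof}
Since $\phi_\cR=0$, we have $m_\cI=L_{\cI\cI}\phi_\cI$ and $H^\top m_\cI=-L_{\cR\cI}\phi_\cI=-m_\cR$. The rows of $H$ are probability vectors, so Jensen's inequality gives
\[
\sum_vm_v(Hb)_v^2\leq\sum_{v,r}m_vH_{vr}b_r^2=\sum_r|m_r|b_r^2
\]
for every $b\in\R^{\cR}$.
\end{proof}

\begin{theorem}\label{thm:gain}
Under Assumption~\ref{as}, let $L$ and $m$ be given by \eqref{eq:L} for any dome.

a) For $\theta>0$, the matrix $K_\theta$ with entries
\begin{equation}\label{eq:K}
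k_v=\frac1{m_v}\quad(v\in\cI),\qquad k_r=\frac\theta{m_r}\quad(r\in\cR)
\end{equation}
stabilizes the formation if and only if $\theta<1$.

b) Let $0<\theta_0\leq\theta_1<1$, and let the gains be bounded measurable functions of time with
\begin{equation}\label{eq:range}
k_vm_v\geq1\ \ (v\in\cI),\qquad\theta_0\leq k_rm_r\leq\theta_1\ \ (r\in\cR).
\end{equation}
Then every solution of \eqref{eq:loop} converges exponentially to a point of $\cS$, and almost everywhere
\begin{equation}\label{eq:decay}
\dot V\leq-2\gamma V,\qquad\gamma:=\tfrac14\,\theta_0(1-\theta_1)\lambda.
\end{equation}
\end{theorem}
\begin{proof}
We start with b). Write $K^{-1}=\diag\{D,-N\}$. By \eqref{eq:range} and Lemma~\ref{lem:mass},
\begin{equation}\label{eq:DN}
0\prec D\preceq D_0,\quad0\prec N\preceq N_0/\theta_0,\quad H^\top DH\preceq\theta_1N.
\end{equation}
By \eqref{eq:split}, system \eqref{eq:loop} reads $D\dot x_\cI=-L_{\cI\cI}e$ and $N\dot x_\cR=H^\top D\dot x_\cI-Yx_\cR$. Substituting $\dot x_\cI=\dot e+H\dot x_\cR$ gives
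\begin{equation}\label{eq:Gamma}
\Gamma\dot y=-\Lambda y,\qquad\Gamma:=\begin{bmatrix}D&DH\\-H^\top D&N-H^\top DH\end{bmatrix}.
\end{equation}
The off-diagonal blocks cancel in the quadratic form of $\Gamma$. With $\alpha=\|\dot e\|_D$ and $\beta=\|\dot x_\cR\|_N$, we find
\begin{equation}\label{eq:Vdot}
\dot V=-2\dot y^\top\Gamma\dot y\leq-2(1-\theta_1)(\alpha^2+\beta^2).
\end{equation}
By \eqref{eq:DN}, the matrix $D^{1/2}HN^{-1/2}$ has norm at most one. The two block rows of \eqref{eq:Gamma} then show that $\|L_{\cI\cI}e\|_{D^{-1}}$ and $\|Yx_\cR\|_{N^{-1}}$ are both at most $\alpha+\beta$. Hence
\begin{align*}
\theta_0\lambda V&\leq\theta_0\|\Lambda y\|_{W^{-1}}^2\leq\|L_{\cI\cI}e\|_{D^{-1}}^2+\|Yx_\cR\|_{N^{-1}}^2\\
&\leq4(\alpha^2+\beta^2).
\end{align*}
Together with \eqref{eq:Vdot}, this proves \eqref{eq:decay}. Thus $Lx$ and $\dot x$ decay exponentially, and $x$ converges to a point of $\cS$.

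Sufficiency in a) is a particular case of b). If $\theta=1$, then $K_1L\phi=\mathbf1$, so $x(t)=\phi-t\mathbf1$ is a solution. Its distance to $\cS$ is a positive constant, because $L\phi\neq0$.

Finally, let $\theta>1$, and consider the symmetric matrices $L+sK_\theta^{-1}$ for $s>0$. For large $s$ they have exactly $|\cI|$ positive eigenvalues. Since $\mathbf1^\top m=0$,
\[
\mathbf1^\top K_\theta^{-1}\mathbf1=(1-1/\theta)\sum_{v\in\cI}m_v>0.
\]
Together with $L\mathbf1=0$ and $L_{\cI\cI}\succ0$, this shows that for small $s$ they are positive definite on the span of $\mathbf1$ and the vectors supported on $\cI$. This span has dimension $|\cI|+1$. Therefore $L+sK_\theta^{-1}$ is singular for some $s>0$, and this $s$ is an eigenvalue of $-K_\theta L$.
\end{proof}

\begin{remark}
The interior agents run an ordinary consensus protocol with positive weights, whereas the rim agents have negative gains. Unless $\Omega$ is a simplex, negative gains cannot be avoided with this $L$. Indeed, if an invertible $K$ stabilizes the formation, then the inertia of $L+sK^{-1}$ is constant for $s>0$, so $K$ has at least $|\cR|-d-1$ negative entries.
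\end{remark}

\begin{remark}[Imperfect gains]
With $\theta<1$, the agents need not implement \eqref{eq:K} accurately. By part b), any interior agent may be faster and any rim agent may be slower than prescribed, by arbitrary bounded factors that vary independently in time.
\end{remark}

\subsection{Collective motions and failures}

Following \cite{source}, a collective motion is produced by motion parameters $\mu_{ij}(t)$, not necessarily symmetric, such that
\begin{equation}\label{eq:mu}
\sum_{j\in\cN_i}\mu_{ij}(t)(p_i^*-p_j^*)=G(t)p_i^*+g(t),
\end{equation}
where $G(t)\in\R^{d\times d}$ and $g(t)\in\R^d$ form the command. Each agent can solve \eqref{eq:mu} by itself, since its links span $\R^d$. Define $M(t)$ by $(Mx)_i=\sum_j\mu_{ij}(x_i-x_j)$; this is the matrix denoted by $MB^\top$ in \cite{source}. The closed loop is
\begin{equation}\label{eq:man}
\dot x=-hKLx+\kappa M(t)x.
\end{equation}
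By \eqref{eq:mu}, $M(t)\cS\subseteq\cS$. For bounded measurable motion parameters, let $\sigma$ be the supremum over $t$ of the operator norm of $M(t)$ on $\R^n/\cS$ with respect to $\sqrt V$.

\begin{coroll}\label{cor:man}
Let the gains be as in Theorem~\ref{thm:gain}b, and let $h>|\kappa|\sigma/\gamma$. Then $\cS$ is invariant under \eqref{eq:man}, and both $\dist(x(t),\cS)$ and $\dot x(t)-\kappa M(t)x(t)$ tend to zero exponentially from every initial condition.
\end{coroll}
\begin{proof}
By \eqref{eq:decay} and the Cauchy--Schwarz inequality, $\dot V\leq-2(h\gamma-|\kappa|\sigma)V$.
\end{proof}

For $d=2$ and a constant command, the trajectories inside $\cS$ are those studied in \cite{source}, since they do not depend on $KL$. The next result shows that no new design is needed when interior agents fail.

\begin{coroll}\label{cor:fail}
Suppose that only the agents in $\cR'\subseteq\cR$ and $\cI'\subseteq\cI$ remain, where $\cI'$ is nonempty and its reference positions lie in the interior of the convex hull of those of $\cR'$. Then the original heights form a dome of the remaining shape. The links, weights and gains obtained from it stabilize this shape with the same $\theta\in(0,1)$.
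\end{coroll}
\begin{proof}
Removing agents can only enlarge the remaining cells, and it creates no new minimal dependency. Thus D1) and D2) persist, and Theorem~\ref{thm:gain} applies.
\end{proof}

\subsection{Convergence rate in the plane}

We now consider large teams. Fix $\rho\geq1$ and a function $f\in C^2(\R^2)$ with $\max f>0$ and
\begin{equation}\label{eq:f}
-\rho I\preceq\nabla^2f\preceq-\rho^{-1}I.
\end{equation}
The region $\Omega_f:=\{f\geq0\}$ is compact and uniformly convex.

\begin{defn}[Even sample]
A shape contained in $\Omega_f$ is an \emph{$\ell$-sample} if
\begin{enumerate}
\item any two agents are at distance at least $\ell$;
\item every agent lies on $\partial\Omega_f$ or at distance at least $\ell$ from it;
\item every point of $\Omega_f$ is within $\rho\ell$ of an agent, and the agents on $\partial\Omega_f$ divide it into arcs of length at most $\rho\ell$.
\end{enumerate}
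\end{defn}

For small $\ell$, such a shape satisfies Assumption~\ref{as}, its rim consists of the agents on $\partial\Omega_f$, and $n$ has order $\ell^{-2}$. We use the heights $\phi_i=f(p_i^*)$. Condition D2) fails for them only if an interior agent lies on the curve where $f$ equals its affine interpolant at three other agents.

We measure errors by the distance $\dist_W$ induced by $\|\cdot\|_W$. The Appendix shows that $\|x\|_W^2$ is comparable to the mean square of $x$ over the interior plus its mean square over the rim.

\begin{theorem}\label{thm:rate}
There are constants $\ell_0,c_1,c_2,C_1,C_2>0$, depending only on $f$ and $\rho$, with the following property. Consider an $\ell$-sample with $\ell<\ell_0$ for which $\phi_i=f(p_i^*)$ satisfies D2). Then $\phi$ is a dome, and its links have length at most $C_1\ell$. Moreover:

a) For $h=c_1/n$, every row of $hK_{1/2}L$ has absolute sum at most one, and the solutions of $\dot x=-hK_{1/2}Lx$ satisfy
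\[
\dist_W(x(t),\cS)\leq C_1e^{-c_2t/n}\dist_W(x(0),\cS).
\]

b) Let $Z$ be any real matrix whose off-diagonal entries vanish outside the links, with $Z\cS=0$ and absolute row sums at most one. If
\[
\dist_W(e^{-tZ}x,\cS)\leq Be^{-\omega t}\dist_W(x,\cS)
\]
for all $x$ and $t\geq0$, then $\omega\leq C_2B/n$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The settling time is thus proportional to the square of the number of hops across the team. This is the familiar scaling of consensus on a planar mesh, although the Laplacian here has a number of negative eigenvalues of order $\sqrt n$.

\section{Examples}\label{sec:ex}

\subsection{A square with a central agent}

Place four rim agents at $(\pm1,0)$ and $(0,\pm1)$, and one agent of height one at the origin. Its cell is $[-1,1]^2$. By Proposition~\ref{prop:w}, the spokes have weight $2$ and the sides have weight $-1$, while $m_v=8$ and $m_r=-2$. Each rim agent has three pairwise nonparallel links, so these are the only symmetric weights with $L\cS=0$, up to a common factor. The Laplacian is indefinite, and hence the semidefinite design is infeasible on this framework.

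The gains \eqref{eq:K} are $k_v=1/8$ and $k_r=-\theta/2$. The vector that alternates between $1$ and $-1$ around the rim and vanishes at the center is an eigenvector of $K_\theta L$ with eigenvalue $\theta$. Furthermore, $K_\theta L\phi=(1-\theta)\phi+\theta\mathbf1$. The spectrum of $K_\theta L$ is therefore $\{0,0,0,\theta,1-\theta\}$, in agreement with Theorem~\ref{thm:gain}a.

\subsection{A team that fills a disc}

For $f(\xi)=(1-|\xi|^2)/2$, the cell $-\Pi_i$ is the Voronoi cell of $p_i^*$, and $\cG$ is the Delaunay triangulation. The design becomes the following rule.
\begin{enumerate}
\item A link at an interior agent has as its weight the length of the dual Voronoi edge divided by the length of the link.
\item A side $rs$ of the rim, which belongs to one triangle $vrs$, has the weight $-\phi_v/(2\operatorname{area}(p_v^*,p_r^*,p_s^*))$.
\item The gain of an interior agent is the reciprocal of twice the area of its Voronoi cell. The gain of a rim agent is $-1/(2\sum_vw_{rv}\phi_v)$.
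\end{enumerate}

\section{Conclusions}\label{sec:con}

For shapes that satisfy Assumption~\ref{as}, a convex lifting determines the sensing graph, the weights and the gains of a leaderless affine formation. Minkowski's inequality makes the interaction that remains on the rim semidefinite once the interior has settled, and the lifting itself tells how slowly the rim must react. For even samples of uniformly convex planar regions, the resulting rate has the best possible order on these links.

Several questions remain open. We have no rate estimate in terms of $n$ for $d\geq3$, and no estimate of how the threshold in Corollary~\ref{cor:man} grows with $n$. For a nonconvex outline, the dome uses long links across the concavities, and it would be useful to have equally explicit gains that avoid them.

\appendix[Proof of Theorem~\ref{thm:rate}]

The letters $c$ and $C$ denote positive constants that depend only on $f$ and $\rho$ and may change between occurrences. We write $a\asymp b$ if $cb\leq a\leq Cb$, and we take $\ell$ sufficiently small.

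\subsection{Cells, triangles and weights}

Let $v\in\cI$ and let $\nu$ be a unit vector. We claim that some agent $j$ satisfies
\begin{equation}\label{eq:dir}
|p_j^*-p_v^*|\leq C\ell,\qquad\nu^\top(p_j^*-p_v^*)\geq\ell/2.
\end{equation}
Follow the segment of length $(\rho+1)\ell$ from $p_v^*$ in the direction $\nu$. If it stays in $\Omega_f$, take an agent within $\rho\ell$ of its end. Otherwise it meets $\partial\Omega_f$ after a length of at least $\ell$. The meeting point is within $C\ell^2$ of the chord between two consecutive rim agents, because $\partial\Omega_f$ has bounded curvature. One of these two agents satisfies \eqref{eq:dir}.

Write a slope as $\nabla f(p_v^*)-a$, and let $z_j=p_j^*-p_v^*$. The inequality of $\Pi_v$ indexed by $j$ reads
\begin{equation}\label{eq:cell}
a^\top z_j\leq f(p_v^*)+\nabla f(p_v^*)^\top z_j-f(p_j^*).
\end{equation}
By \eqref{eq:f}, the right-hand side lies between $|z_j|^2/(2\rho)$ and $\rho|z_j|^2/2$. Thus all these inequalities hold if $|a|\leq\ell/(2\rho)$. Conversely, they imply $|a|\leq C\ell$, by \eqref{eq:dir} with $\nu=a/|a|$. Hence $\Pi_v$ lies between two discs centered at $\nabla f(p_v^*)$ with radii $c\ell$ and $C\ell$. In particular, $\phi$ is a dome and $m_v\asymp\ell^2$.

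For $j\in\cN_v$, equality holds in \eqref{eq:cell} at some point of the cell, so $|z_j|\leq2\rho|a|\leq C\ell$. Every triangle has an interior agent as a vertex, so all links have length at most $C\ell$. The degrees are bounded because the agents are $\ell$-separated.

Next we bound the angles. On a triangle, let $\psi$ be $f$ minus its affine interpolant. The slope of the interpolant belongs to the cell of an interior vertex, so $|\nabla\psi|\leq C\ell$ on the triangle. Let $b$ be the altitude onto the longest side, and $\xi$ its foot. If $b\leq\ell/2$, then $\xi$ is at distance at least $\ell/2$ from both ends of that side, and \eqref{eq:f} gives $\ell^2/(8\rho)\leq\psi(\xi)\leq C\ell b$. Thus $b\geq c\ell$ in all cases. All areas have order $\ell^2$, and all angles lie in $[c,\pi-c]$.

Since $f$ is concave, Lipschitz on $\Omega_f$ and zero on its boundary,
\begin{equation}\label{eq:height}
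\phi_v\asymp\dist(p_v^*,\partial\Omega_f).
\end{equation}
In particular, $\phi_v\asymp\ell$ if $v\in\cI$ is adjacent to the rim. By \eqref{eq:wint} and \eqref{eq:wrim}, $0<w_{vj}\leq C$ for the links at interior agents, and $-w_{rs}\asymp1/\ell$ for the sides of the rim. For $r\in\cR$, the identity $L\cS=0$ gives
\[
\sum_{v\in\cN_r\cap\cI}w_{rv}(p_v^*-p_r^*)=\sum_{s\in\cN_r\cap\cR}|w_{rs}|(p_s^*-p_r^*).
\]
Take the inner product with $\nabla f(p_r^*)$. Since $f(p_r^*)=f(p_s^*)$, \eqref{eq:f} gives $\nabla f(p_r^*)^\top(p_s^*-p_r^*)\geq\ell^2/(2\rho)$. It follows that $\sum_vw_{rv}\geq c$, and so $|m_r|\asymp\ell$ by \eqref{eq:m}.

Consequently, the absolute row sums of $K_{1/2}L$ are at most $C\ell^{-2}\leq Cn$, which fixes $c_1$. Since $|\cI|\asymp\ell^{-2}$ and $|\cR|\asymp\ell^{-1}$, we also obtain the stated description of $\|\cdot\|_W$, and $\sum_i|m_i|\leq C$.

\subsection{A uniform lower bound on $\lambda$}

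From $L_{\cI\cI}\phi_\cI=m_\cI$ we get the identity
\[
e^\top L_{\cI\cI}e=\sum_{v\in\cI}\frac{m_v}{\phi_v}e_v^2+\sum_{ij}w_{ij}\phi_i\phi_j\Big(\frac{e_i}{\phi_i}-\frac{e_j}{\phi_j}\Big)^2,
\]
where the last sum is over the links inside $\cI$. Hence $L_{\cI\cI}\succeq D_0/\max f$. To prove $\lambda\geq c$, it remains to show that
\begin{equation}\label{eq:gap}
\min_{z\in\cS}\|x_\cR-z_\cR\|_{N_0}^2\leq C\,x_\cR^\top Yx_\cR.
\end{equation}
Set $x_\cI=Hx_\cR$, and let $\bar x$ be the piecewise affine interpolant of $x$ on $\Omega$. For a link $E$ that is not a side of $\Omega$, let $J_E$ be the jump of $\nabla\bar x$ across $E$. Let $\delta_E\geq\ell$ be the largest distance from a point of $E$ to $\partial\Omega_f$.

\emph{Local estimate.} Fix $v\in\cI$, and let $\tau$ be given by \eqref{eq:supp} with $x$ in place of $u$. In the plane, the matrix $Q$ of Lemma~\ref{lem:mink} depends only on the normals $\nu_j$, and it does so continuously. It has the properties stated in that lemma whenever the angles between consecutive normals lie in $(0,\pi)$, as one sees from the polygon circumscribed about the unit circle.

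Let $\bar\tau$ be the vector of support numbers of $(\Pi_v-\nabla f(p_v^*))/\ell$. Then $|\bar\tau|\leq C$ and $\bar\tau^\top Q\bar\tau\geq c$, while $\bar\tau^\top Q\tau=0$ because $(Lx)_v=0$. For each of the finitely many possible degrees, consider all the normals with consecutive angles in $[c,\pi-c]$, all $\bar\tau$ with these two bounds, and all unit vectors $\tau'\perp\Ker Q$ with $\bar\tau^\top Q\tau'=0$. These data form a compact set, on which $-\tau'^\top Q\tau'$ is positive by \eqref{eq:hodge}. Therefore
\[
-x^\top\nabla^2A_v(\phi)x\geq c\dist(\tau,\Ker Q)^2\geq c\sum_{E\ni v}|J_E|^2.
\]
The second inequality holds because, on a triangle $vjk$, the gradient solves the uniformly conditioned system $\nu_j^\top\nabla\bar x=\tau_j$, $\nu_k^\top\nabla\bar x=\tau_k$, and an element of $\Ker Q$ adds the same vector to all the gradients around $v$.

By \eqref{eq:height}, $\phi_v\geq c\,\delta_E$ for every link $E$ at $v$. Summing in \eqref{eq:sum}, we conclude that
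\begin{equation}\label{eq:jumps}
x_\cR^\top Yx_\cR\geq c\sum_E\delta_E|J_E|^2.
\end{equation}

\emph{Global estimate.} Fix a closed disc $U$ in the interior of $\Omega_f$; it lies in $\Omega$ for small $\ell$. Let $\xi\in\Omega$ and $\eta\in U$. By convexity, the point of $[\xi,\eta]$ at distance $b$ from $\xi$ is at distance at least $cb$ from $\partial\Omega_f$. A link crossed at this point thus has $\delta_E\geq c(b+\ell)$. Each piece of length $\ell$ of the segment meets a bounded number of links, so the sum of $\delta_E^{-1/2}$ over the crossed links is at most $C/\ell$. By the Cauchy--Schwarz inequality, for almost all $(\xi,\eta)$,
\[
|\nabla\bar x(\xi)-\nabla\bar x(\eta)|^2\leq\frac C\ell\sum_{E\cap[\xi,\eta]\neq\emptyset}\delta_E^{1/2}|J_E|^2.
\]
The segment can cross a given link $E$ only if $\xi$ is within $C\delta_E$ of its midpoint. If $\xi$ is at distance $b$ from this midpoint, the corresponding points $\eta$ lie in a sector of angle at most $C\ell/b$. The set of such pairs $(\xi,\eta)$ therefore has measure at most $C\ell\delta_E$. Let $a$ be the mean of $\nabla\bar x$ over $U$. Integration over $\Omega\times U$ and \eqref{eq:jumps} yield
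\[
\int_\Omega|\nabla\bar x-a|^2\leq C\sum_E\delta_E^{3/2}|J_E|^2\leq C\,x_\cR^\top Yx_\cR.
\]

The Poincar\'e and trace inequalities hold with uniform constants on the convex sets $\Omega$ with $U\subseteq\Omega\subseteq\Omega_f$. Hence some affine function $\bar z$ with slope $a$ satisfies $\int_{\partial\Omega}(\bar x-\bar z)^2\leq C\,x_\cR^\top Yx_\cR$. The function $\bar x-\bar z$ is affine on each side of $\Omega$, the sides have length at least $\ell$, and $|m_r|\leq C\ell$. This proves \eqref{eq:gap}.

\subsection{Proof of part a)}

We first take $h=1$. By Lemma~\ref{lem:mass}, $\|x\|_W$ and $\|y\|_W$ differ by a factor of at most two, and $x\in\cS$ if and only if $y\in\Ker\Lambda$. Let $\tilde\Gamma=W^{-1/2}\Gamma W^{-1/2}$ and $\tilde\Lambda=W^{-1/2}\Lambda W^{-1/2}$. For $K_{1/2}$ we have $D=D_0$ and $N=2N_0$ in \eqref{eq:Gamma}. The symmetric part of $\tilde\Gamma$ therefore lies between $I$ and $2I$, and its skew part has norm at most one.

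Let $\zeta$ be the orthogonal projection of $W^{1/2}y$ onto the range of $\tilde\Lambda$, and let $T$ be the compression of $\tilde\Gamma^{-1}$ to this range. Then $|\zeta|\asymp\dist_W(x,\cS)$, and on this range
\[
\dot\zeta=-T\tilde\Lambda\zeta,\quad\tilde\Lambda\succeq\lambda I,\quad\|T\|\leq1,\quad T+T^\top\succeq\tfrac29I.
\]
Suppose that $(s+T\tilde\Lambda)\zeta=q$, with complex $\zeta,q$ and $\operatorname{Re}s\geq0$. Taking the real part of the inner product with $\tilde\Lambda\zeta$ gives $|\tilde\Lambda\zeta|\leq9|q|$. Hence $\lambda|\zeta|\leq9|q|$ and $|s||\zeta|\leq10|q|$, so that
\[
\|(s+T\tilde\Lambda)^{-1}\|\leq\frac{19}{|s|+\lambda},\qquad\operatorname{Re}s\geq0.
\]
By a Neumann series, the resolvent also exists, with norm at most $38/(|\operatorname{Im}s|+\lambda)$, whenever
\[
\operatorname{Re}s\geq-\tfrac1{38}(|\operatorname{Im}s|+\lambda).
\]
We integrate $e^{st}(s+T\tilde\Lambda)^{-1}$ along the boundary of this region. If $\lambda t\leq1$, we first replace the part with $|\operatorname{Im}s|\leq1/t$ by three sides of a rectangle whose right side lies on $\operatorname{Re}s=1/t$. In both cases we obtain
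\[
\|e^{-tT\tilde\Lambda}\|\leq Ce^{-\lambda t/38}.
\]
Since $\lambda\geq c$, replacing $t$ by $ht$ proves part a).

\subsection{Proof of part b)}

We may assume $\omega>0$. Row $i$ of $Z$ annihilates the tangent plane of $f$ at $p_i^*$, and the links have length at most $C\ell$. Hence $|(Z\phi)_i|\leq C\ell^2$ for all $i$, and $\|Z\phi\|_W\leq C\ell^2$. In the quotient $\R^n/\cS$ we have $\phi=\int_0^\infty e^{-tZ}Z\phi\,dt$, and therefore
\[
\dist_W(\phi,\cS)\leq CB\ell^2/\omega.
\]
On the other hand, $m^\top z=0$ for $z\in\cS$, and $m^\top\phi=\sum_{v\in\cI}m_v\phi_v\geq c$. Thus, for every $z\in\cS$,
\[
c\leq m^\top(\phi-z)\leq\Big(\sum_i|m_i|\Big)^{1/2}\|\phi-z\|_W.
\]
It follows that $\dist_W(\phi,\cS)\geq c$, and so $\omega\leq CB\ell^2\leq C_2B/n$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 10, pp. 2877--2891, 2016.

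\bibitem{zhao} S. Zhao, ``Affine formation maneuver control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 12, pp. 4140--4155, 2018.

\bibitem{conf} H. Garcia de Marina, J. Jimenez Castellanos, and W. Yao, ``Leaderless collective motions in affine formation control,'' arXiv:2104.03412, 2021.

\bibitem{source} J. Bautista, E. Morella, L. Wang, and H. Garcia de Marina, ``Leaderless collective motion in affine formation control over the complex plane,'' arXiv:2604.05648, 2026.

\bibitem{alfakih} A. Y. Alfakih, N. Taheri, and Y. Ye, ``Toward the universal rigidity of general frameworks,'' arXiv:1009.1185, 2010.

\bibitem{kelly} S. D. Kelly and A. Micheletti, ``A class of minimal generically universally rigid frameworks,'' arXiv:1412.3436, 2014.

\bibitem{li1} Z. Li, G. Leus, and R. T. Rajan, ``Fast multiagent formation stabilization with sparse universally rigid frameworks,'' arXiv:2508.18483, 2025.

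\bibitem{li2} Z. Li, G. Leus, and R. T. Rajan, ``Multicluster design and control of large-scale affine formations,'' arXiv:2603.27020, 2026.

\bibitem{fisher} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, pp. 417--425, 1958.

\bibitem{ballantine} C. S. Ballantine, ``Stabilization by a diagonal matrix,'' \emph{Proc. Amer. Math. Soc.}, vol. 25, pp. 728--734, 1970.

\bibitem{crapo} H. Crapo and W. Whiteley, ``Plane self stresses and projected polyhedra I: The basic pattern,'' \emph{Structural Topology}, vol. 20, pp. 55--78, 1993.

\bibitem{tutte} W. T. Tutte, ``How to draw a graph,'' \emph{Proc. London Math. Soc.}, vol. 13, pp. 743--767, 1963.

\bibitem{khan} U. A. Khan, S. Kar, and J. M. F. Moura, ``Distributed sensor localization in random environments using minimal number of anchor nodes,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 5, pp. 2000--2016, 2009.

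\bibitem{lovasz} L. Lov\'asz, ``Steinitz representations of polyhedra and the Colin de Verdi\`ere number,'' \emph{J. Combin. Theory Ser. B}, vol. 82, pp. 223--236, 2001.

\bibitem{izm} I. Izmestiev, ``The Colin de Verdi\`ere number and graphs of polytopes,'' \emph{Israel J. Math.}, vol. 178, pp. 427--444, 2010.

\bibitem{connelly} R. Connelly, ``Rigidity and energy,'' \emph{Invent. Math.}, vol. 66, pp. 11--33, 1982.

\bibitem{mcmullen} P. McMullen, ``On simple polytopes,'' \emph{Invent. Math.}, vol. 113, pp. 419--444, 1993.

\bibitem{karu} K. Karu, ``Relative hard Lefschetz theorem for fans,'' \emph{Adv. Math.}, vol. 347, pp. 859--903, 2019.

\bibitem{benzi} M. Benzi, G. H. Golub, and J. Liesen, ``Numerical solution of saddle point problems,'' \emph{Acta Numerica}, vol. 14, pp. 1--137, 2005.

\end{thebibliography}
\end{document}
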